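# The Communication Complexity of Compositional Almost-Sure Büchi Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two components of a Markov decision process (MDP) are joined along $k$ wires. We ask how many bits they must exchange to decide an almost-sure Büchi objective. We give a zero-error randomized protocol with $O(k\log^6 k)$ expected bits and polynomial local computation, for components of any size. We also show that $\Omega(k)$ bits are necessary, and that a protocol with $k^{O(1)}$ bits needs $\Omega(k/\log k)$ messages. If the components may contain vertices of an adversary, the answer becomes $k^{3/2}$ up to logarithmic factors:
(1) a deterministic protocol, with exponential local computation, solves turn-based stochastic Büchi games with $O((k\log k)^{3/2})$ bits, and
(2) every bounded-error protocol needs $\Omega(k^{3/2}/\log^2 k)$ bits, even for components of polynomial size without probabilistic vertices.

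## 1 Introduction

Compositional verification analyzes the components of a system separately and lets the analyses exchange information about their interfaces. It pays off when this information is much smaller than the components. For sequentially composed MDPs, the approach has been developed in the language of string diagrams [22, 23].

Van der Vegt, Watanabe, Hasuo and Junges [21] give two compositional algorithms for almost-sure Büchi objectives. Their bottom-up algorithm summarizes a component once, for all contexts, and the summary can be exponential in the number of exits. Their refinement algorithm repeatedly recomputes one *maximum effect* per entrance. With $k$ wires between the components, it mimics the classical nested fixpoint iteration, which can be run with $O(k^2\log k)$ bits of communication.

This paper determines how much information *any* compositional method must exchange. We give a component to Alice and its context to Bob, and count the bits they send. This covers one-shot summaries, iterative refinement, and every other scheme in which the two sides are analyzed separately.

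For MDPs, polylogarithmically many bits per wire suffice. The maximum effects form a graph that only loses edges during refinement. This graph can have about $k^2$ edges, so we cannot afford to send it even once. Our protocol maintains its strongly connected components while sending only information about vertices. We also show that the exponential size of one-shot summaries is unavoidable, and that almost linearly many rounds of refinement are needed to bring the cost down to a polynomial.

We then allow an adversary. Refinement removes *traps*, which are sets of wires from which player 1 makes no progress. Large traps can be removed only a few times. Small traps are found by a halving argument whose cost is amortized over the entire computation. Balancing the two cases gives the exponent $3/2$.

This exponent is optimal. We construct a game that solves about $\sqrt k$ problems in sequence, each costing about $k$ bits, on essentially the same $k$ wires. The difficulty is that a fixpoint computation cannot erase its wires. The construction ensures that each problem spoils only about $\sqrt k$ of them, and that the game learns which ones.

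In summary, we determine the two-component communication complexity of almost-sure Büchi objectives up to logarithmic factors. It is $k$ for MDPs (Thms. 1 and 2) and $k^{3/2}$ for turn-based games (Thms. 3 and 4). All bounds are unconditional.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mu,\nu$ for least and greatest fixpoints. Logarithms are binary and $k\ge 2$.

**Definition 1 (game).** A *game* is a finite directed graph in which every vertex has a successor, with a partition $V=V_1\uplus V_2\uplus V_P$ into player-1, player-2 and probabilistic vertices, and a set $B\subseteq V$ of Büchi vertices. It is an *MDP* if $V_2=\emptyset$. The *winning region* $W$ consists of the vertices from which player 1 can ensure that $B$ is visited infinitely often with probability one.

A probabilistic vertex takes each of its edges with some positive probability. The values of these probabilities do not affect $W$. We use two predecessor operators.

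- $\mathrm{Safe}(Y)$ contains the player-1 vertices with some successor in $Y$, and the other vertices with all successors in $Y$.
- $\mathrm{Step}(X)$ contains the player-2 vertices with all successors in $X$, and the other vertices with some successor in $X$.

Let $F(X,Y):=\mathrm{Safe}(Y)\cap(B\cup\mathrm{Step}(X))$. The following is the turn-based case of the characterization in [12].

**Lemma 1.** $W=\nu Y.\,\mu X.\,(Y\cap F(X,Y))$.

Proofs omitted from the main text are in the appendix.

### 2.1 Split Games

**Definition 2 (split game).** A *split game of width $k$* is a game in which every vertex is *owned* by Alice or Bob, together with a set $K$ of $k$ vertices called *wires*. Every edge between vertices of different owners must end in a wire. The vertices in $H:=V\setminus K$ are *hidden*.

Ownership is unrelated to the partition into $V_1,V_2,V_P$. The wires and their owners are public. All other information about a vertex, including its outgoing edges, is known only to its owner.

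In the terminology of [21], a split game arises by composing two open components sequentially and closing the loop with traces. The wires are the component entrances. Conversely, every split game has this form after at most doubling its width: an edge to a wire of the same owner is routed through a relay wire of the other owner.

We use the standard two-party model with public coins. A *bounded-error* protocol errs with probability at most $1/3$ on every input. Its cost is the worst-case number of bits sent. Local computation is not charged.

> **Main Problem Statement:** Given a split game of width $k$ and a public wire $v_0$, how many bits must Alice and Bob exchange to decide whether $v_0\in W$?

### 2.2 Traps

We first eliminate the hidden vertices. For $X\subseteq Y\subseteq K$, and with $Z,Z'$ ranging over subsets of $H$, define

$$
\begin{aligned}
\widehat Y&:=Y\cup\nu Z.\,\mu Z'.\,\bigl(Z\cap F(Y\cup Z',\,Y\cup Z)\bigr),\\
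X^{Y}&:=X\cup\mu Z'.\,\bigl(H\cap\widehat Y\cap F(X\cup Z',\,\widehat Y)\bigr),\\
f(X,Y)&:=Y\cap F(X^Y,\widehat Y).
\end{aligned}
$$

Intuitively, $\widehat Y$ adds the hidden vertices that win when exactly the wires in $Y$ are declared winning. The set $f(X,Y)$ contains the wires from which player 1 can make progress towards $B$ or $X$ without leaving $\widehat Y$.

**Definition 3 (trap).** A set $U\subseteq Y$ is a *trap* of $Y$ if $U\cap f(Y\setminus U,Y)=\emptyset$.

**Lemma 2 (refinement by traps).**

1. The operator $f$ is monotone in both arguments. Given $X$ and $Y$, each party can compute its own part of $\widehat Y$ and of $f(X,Y)$ in polynomial time.
2. If $W\cap K\subseteq Y$, then $W\subseteq\widehat Y$ and every trap of $Y$ is disjoint from $W$.
3. If, in addition, $Y$ has no nonempty trap, then $\widehat Y=W$.

All our protocols start from $Y=K$ and remove traps until none is left. At that point each party knows its part of $W$.

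## 3 A Near-Linear Protocol for MDPs

We first state the result. We then reduce it to a graph problem, solve that problem, and discuss the number of messages.

**Theorem 1 (MDPs).** The winning region of a split MDP of width $k$ can be computed by a zero-error protocol with $O(k\log^6k)$ expected bits and expected polynomial local computation.

### 3.1 Effect Graphs

Fix $Y\subseteq K$ and call a vertex *live* if it is in $\widehat Y\cap\mathrm{Safe}(\widehat Y)$. The *effect graph* $G_Y$ has vertex set $K\cup\{\top\}$. For a live wire $v$, let $N(v)$ consist of $v$ and all vertices reachable from $v$ along live hidden vertices. The graph has

- an edge $(v,w)$ for each $w\in Y$ that is a successor of a vertex in $N(v)$, and
- the edge $(v,\top)$ if $N(v)\cap B\neq\emptyset$.

Wires that are not live have no outgoing edges. The edges leaving $v$ play the role of its maximum effect in [21], and are known to the owner of $v$.

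In an MDP, $\mathrm{Step}$ is the ordinary predecessor operator. Hence $f(X,Y)$ is the set of wires with an edge into $X\cup\{\top\}$, and the largest trap of $Y$ consists of its wires that cannot reach $\top$. Moreover, $G_Y$ only loses edges as $Y$ shrinks. It therefore suffices to maintain strongly connected components (SCCs) under edge deletions.

**Lemma 3 (decremental SCCs).** Let $G_0\supseteq\dots\supseteq G_T$, with $T\le n$, be a fixed sequence of directed graphs on $n$ public vertices. Each edge belongs to one party, who learns at time $t$ whether it is in $G_t$. There is a protocol with $O(n\log^6n)$ bits and polynomial local computation that, at each time $t$, either publishes the SCCs of $G_t$ or aborts. The probability that it ever aborts is at most $1/2$.

*Proof of Thm. 1.* Let $Y_0:=K$, and let $Y_{t+1}$ be the set of wires that reach $\top$ in $G_{Y_t}$. By Lem. 2, this sequence stabilizes at $W\cap K$ within $k$ steps. It is determined by the input and does not depend on the coins.

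Add edges from $\top$ to all wires. Then $Y_{t+1}\cup\{\top\}$ is the SCC of $\top$. Apply Lem. 3, and restart with fresh coins after an abort. The expected number of attempts is at most two. ∎

### 3.2 Maintaining the SCCs

We follow the hierarchical approach of Bernstein, Probst and Wulff-Nilsen [5]. Each level uses sampled centers and random ball carving, as in the static decomposition of [4].

**Definition 4 (history).** A *history* is a sequence of public total preorders $\preceq_t$ on the vertices such that every equivalence class of $\preceq_t$ lies in an SCC of $G_t$, and $u\prec_t v$ implies $u\prec_{t+1}v$. An edge $(u,v)$ of $G_t$ is *backward* if $v\prec_t u$.

A fixed linear order is a history. If no edge is backward, then the classes are exactly the SCCs. We turn a history into a new one with fewer backward edges, and repeat this $O(\log n)$ times.

Given a history and a vertex set $Q$, let $d_t^Q$ be the distance in the following graph on $Q$. It contains the edges of $G_t$ inside $Q$, with length 1 if they are backward and length 0 otherwise. It also contains *virtual* edges of length 0 between any two equivalent vertices.

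A finite distance implies reachability in $G_t$. Distances do not decrease over time, and they do not decrease when $Q$ shrinks. Short distances can be maintained by the method of Even and Shiloach [14], at a cost independent of the number of edges.

**Lemma 4 (distance tables).** Fix a history, a set $Q$, a vertex $r\in Q$ and a depth $D\geq1$. The values $\min\{d_t^Q(v,r),D+1\}$ and $\min\{d_t^Q(r,v),D+1\}$, for all $v\in Q$, can be kept public at all times with $O(|Q|D)$ announcements in total. Each announcement names a table and a vertex.

**One level.** For a sufficiently large constant $C$, let

$$h:=\lceil\log_{10/7}n\rceil+1,\qquad p:=\tfrac1{4h},\qquad D:=\lceil Cp^{-1}\log n\rceil,\qquad q:=\lceil C\log n\rceil .$$

A level takes a history as input and maintains a list of *groups*. A group has a fixed *universe* $Q$, a shrinking *core* $Z\subseteq Q$, and $q$ *centers* drawn independently and uniformly from $Q$. We maintain the tables of Lem. 4 for every center. Initially there is one group, whose universe and core contain all vertices.

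A vertex $v\in Z$ is *out-light* if at most $0.6q$ centers $r$ satisfy $d_t^Q(v,r)\le D$. It is *in-light* if at most $0.6q$ centers satisfy $d_t^Q(r,v)\le D$. At time $t$, we update the tables and then repeat the following while some core $Z$ has a light vertex $v$.

1. Draw a radius $\rho$ with $\Pr[\rho=j]=p(1-p)^j$ for $j\ge0$.
2. If $v$ is out-light, let $S:=\{u\in Z\mid d_t^Z(v,u)\le\rho\}$, an *out-ball*. Otherwise let $S:=\{u\in Z\mid d_t^Z(u,v)\le\rho\}$, an *in-ball*.
3. Abort if $\rho>D$ or $|S|>0.7|Q|$.
4. Remove $S$ from $Z$ and create a group with universe and core $S$. Place it immediately after the old group if $S$ is an out-ball, and immediately before it otherwise.

The output of the level is the preorder whose classes are the nonempty cores, in list order.

When no vertex is light, any two vertices of a core are connected through a center, so the output is a history. A ball cannot make an edge of length 0 backward, and it rarely does so for an edge of length 1. Appendix B turns these observations into a proof of Lem. 3.

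**Corollary 1 (parity objectives).** Almost-sure parity objectives with $d$ priorities in split MDPs of width $k$ can be decided with zero error and $O(dk\log^6k)$ expected bits.

*Proof.* Use the standard reduction to Büchi objectives [11], with the convention that the largest recurring priority must be even. For each even $c$, turn the vertices of priority above $c$ into losing sinks, and solve the Büchi objective given by priority $c$. Then solve almost-sure reachability of the union of these winning regions, by turning its vertices into the only Büchi vertices and making them sinks. Each party can make these changes on its own. ∎

### 3.3 The Number of Messages

The protocol of Thm. 1 is highly interactive, and it has to be. When we bound the number of messages, the receiver of the last message gives the answer.

**Theorem 2 (messages versus bits).** Consider bounded-error protocols for all split MDPs of width $k$.

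1. Every such protocol needs $\Omega(k)$ bits.
2. There is a constant $c>0$ such that, for $1\le r\le ck/\log k$, the optimal cost with at most $r$ messages lies between $2^{\Omega(k/r)}$ and $k^{O(k/r)}$. The lower bound uses components of size $2^{O(k/r)}$.

For $r=1$, this says that no encoding of the compositional solution of [21] has subexponential size in the worst case. It also says that polynomial cost requires $\Omega(k/\log k)$ messages.

## 4 A Protocol for Stochastic Games

With player-2 vertices, $f(\cdot,Y)$ is no longer the predecessor operator of a graph. We replace the effect graph by public information about the order in which wires can enter the inner fixpoint.

**Theorem 3 (games, upper bound).** The winning region of a split game of width $k$ can be computed by a deterministic protocol with $O((k\log k)^{3/2})$ bits. Its local computation takes $k^{O(k)}$ times polynomial time.

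### 4.1 Claims and Orderings

**Definition 5 (claim).** A party $P$ may *claim* a nonempty set $U\subseteq Y$ if none of the wires of $P$ in $U$ belongs to $f(Y\setminus U,Y)$. A linear ordering of the current set $Y$ is *consistent* if the following holds for every claim $(U,P)$ made so far: if $U\cap Y\ne\emptyset$, then the first element of $U\cap Y$ is not owned by $P$.

A party can check its own claims privately. A nonempty set is a trap exactly when both parties may claim it. Claims are never withdrawn, even when $Y$ shrinks.

**Lemma 5 (cleanup).** From the claims alone, the parties can compute a possibly empty trap $Z$ of $Y$ such that $Y\setminus Z$ has a consistent ordering.

*Proof.* Build an ordering greedily. A wire $v$ may be appended unless its owner has claimed a set $U\ni v$ of which no element has been placed yet. Let $Z$ be the set of unplaced wires when no further step is possible. The placed wires form a consistent ordering of $Y\setminus Z$.

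Let $v\in Z$. Its owner has claimed some $U\ni v$ with $U\cap Y\subseteq Z$, at a time when the current set was some $Y'\supseteq Y$. Thus $v\notin f(Y'\setminus U,Y')$. Since $Y\setminus Z\subseteq Y'\setminus U$, monotonicity gives $v\notin f(Y\setminus Z,Y)$. Hence $Z$ is a trap. ∎

The next lemma allows us to amortize over all refinement steps.

**Lemma 6 (removal creates no orderings).** Fix a set of claims and let $Y'\subseteq Y$. If $Y$ has $N\ge1$ consistent orderings, then $Y'$ has at most $N$.

*Proof.* Fix a consistent ordering $\pi$ of $Y$. Extend each consistent ordering $\pi'$ of $Y'$ by appending $Y\setminus Y'$ in the order given by $\pi$. If a claimed set meets $Y'$, its first element is the same as in $\pi'$. Otherwise its first element, if any, is the same as in $\pi$. So the extension is consistent. Different orderings have different extensions. ∎

### 4.2 The Protocol

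Let $s:=\lceil\sqrt{k/\log k}\rceil$. Start with $Y=K$ and no claims, and repeat the following.

1. **Small step.** Each party looks for a set $U$ with $|U|\le s$ that it may claim, and whose first element it owns in at least half of the consistent orderings. If either party finds one, one such claim is announced and step 2 is skipped.
2. **Large step.** Start from $X=\emptyset$. While some party owns a wire in $f(X,Y)\setminus X$, it announces that wire, which is added to $X$. If finally $X=Y$, stop. Otherwise replace $Y$ by $X$.
3. **Cleanup.** Remove the trap of Lem. 5 from $Y$.

*Proof of Thm. 3.* At the end of a large step we have $f(X,Y)\subseteq X$, so $Y\setminus X$ is a trap. No element of a trap $U$ is ever added to $X$, since the first one added would lie in $f(Y\setminus U,Y)$. Thus the protocol removes only traps, and stops only when no nonempty trap exists. It is correct by Lem. 2.

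Let $N$ be the number of consistent orderings at the start of an iteration. Initially $N=k!$. We always have $N\ge1$ by Lem. 5, and $N$ never increases by Lem. 6. An iteration with a small step either removes a wire in the cleanup or at least halves $N$. So there are at most $k+\log k!$ small steps, each costing $O(s\log k)$ bits.

Suppose that $Y$ has a nonempty trap $U$ with $|U|\le s$. Both parties may claim $U$, and one of them owns its first element in at least half of the consistent orderings. A small step is therefore possible. It follows that every large step but the last removes more than $s$ wires. So there are at most $k/s+1$ large steps, each costing $O(k\log k)$ bits.

The total is $O(ks\log^2k+(k^2/s)\log k)=O((k\log k)^{3/2})$. The local computation enumerates subsets and orderings of $Y$. ∎

## 5 A Matching Lower Bound

**Theorem 4 (games, lower bound).** Every bounded-error protocol for split games of width $k$ needs $\Omega(k^{3/2}/\log^2k)$ bits. This holds even for games with $V_P=\emptyset$ and $k^{O(1)}$ vertices.

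We define a problem that needs many queries, lift it to a communication problem, and then evaluate it by a game with few wires.

### 5.1 A Query Problem

**Definition 6 (the function $\Psi_s$).** Let $\lambda:=2s\lceil\log(s+1)\rceil+1$. An input $z$ consists of $s$ *stages*. A stage has two *pools*, each with $s$ *blocks* of $s$ bits. It also has $s^2$ *sheets* of $\lambda$ bits, indexed by $[s]^2$. Every stage satisfies the following promise.

- In each pool, exactly one block is *full*, that is, all ones. Every other block has exactly one zero, its *hole*.
- If $j_1,j_2$ are the full blocks of the two pools, then sheet $(j_1,j_2)$ is the *addressed* sheet. It lists the position of the hole of every block, with 0 for a full block, followed by one *flag* bit.
- All other sheets are zero.

We set $\Psi_s(z)=1$ iff all $s$ flags are 1.

The addressed sheet describes all holes of its stage, but finding it takes about $s^2$ queries. This is the cheat-sheet idea of Aaronson, Ben-David and Kothari [1].

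**Lemma 7.** Every bounded-error randomized decision tree for $\Psi_s$ makes $\Omega(s^3)$ queries.

Let $n=s^{O(1)}$ be the input length and $M:=n^{256}$. In the *lifted problem*, for every bit position $c$, Alice holds $x_c\in[M]$ and Bob holds $y_c\colon[M]\to\{0,1\}$. They must compute $\Psi_s(z)$ for $z_c:=y_c(x_c)$.

Göös, Pitassi and Watson [16, Thm. 1 and Sect. 2] prove that, for every partial Boolean function on $n$ bits, the bounded-error communication complexity of this lifted problem is $\Theta(\log n)$ times the bounded-error query complexity. Our lifted problem therefore needs $\Omega(s^3\log s)$ bits.

### 5.2 Games from Monotone Circuits

Suppose that the owner of each wire $v$ has a monotone circuit $\varphi_v(U,R)$, with inputs "$w\in U$" and "$w\in R$" for the wires $w$. Write $\varphi(U,R)$ for the set of wires whose circuit is true.

These circuits define a split game whose hidden vertices include the gates. From $v$, the play moves to the output gate of $\varphi_v$. Player 2 chooses at OR gates and player 1 at AND gates. The input "$w\in U$" leads directly to $w$, and the input "$w\in R$" leads to $w$ through a Büchi vertex. The constant *false* is a Büchi sink, and *true* is a non-Büchi sink. By the standard fixpoint characterization of such games [13], the set of wires won by player 2 is

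$$L=\mu R.\,\nu U.\,\varphi(U,R).$$

**Readers.** Identify the elements of $[M]$ with distinct strings of $b:=\lceil\log M\rceil$ bits. A *reader* consists of Alice's wires $a_{i,\beta}$, for $i\in[b]$ and $\beta\in\{0,1\}$, and Bob's wires $o_0,o_1$. The circuits of these wires are disjunctions, initially empty. For a public monotone circuit $\gamma(U,R)$, the instruction *read bit $c$ under condition $\gamma$* adds the following disjuncts.

- For each $i$, Alice adds $\gamma$ to the circuit of $a_{i,x_c[i]}$.
- For each $\xi\in[M]$, Bob adds $\gamma\wedge\bigwedge_i(a_{i,\xi[i]}\in U)$ to the circuit of $o_{y_c(\xi)}$.

The *result* of the instruction is the set $\{a_{i,x_c[i]}\mid i\in[b]\}\cup\{o_{z_c}\}$. A reader may have many instructions. It has two properties.

- **(R1)** If $U$ contains the result of an instruction whose condition holds at $(U,R)$, then so does $\varphi(U,R)$.
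- **(R2)** Let $U\subseteq\varphi(U,R)$. If no condition of the reader holds at $(U,R)$, then $U$ contains none of its wires. If exactly one holds, then its wires in $U$ belong to the result of that instruction.

Property (R1) is immediate. For (R2), the only wires of Alice that can lie in $U$ are the $a_{i,x_c[i]}$. Hence only Bob's disjunct for $\xi=x_c$ can be true.

### 5.3 Reusing the Wires

We use $6s^2$ readers called *slots*, and $\lambda$ further readers per stage called *registers*. A *position* is a triple $(p,j,e)$, which stands for bit $e$ of block $j$ in pool $p$.

The *layout* $\Lambda_t$ of stage $t$ maps positions injectively to slots. The layout $\Lambda_1$ is fixed. We obtain $\Lambda_{t+1}$ from $\Lambda_t$ by *retiring* the slots at the holes and in the two full blocks of stage $t$, and replacing them with the first slots that have never been used. A stage retires fewer than $4s$ slots, so $6s^2$ slots suffice.

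The layout $\Lambda_t$ is computable in polynomial time from the addressed sheets of the earlier stages, which the registers will hold. Take a polynomial-size circuit for the predicate $\Lambda_t(p,j,e)=\sigma$ and push its negations to the inputs. Replace each positive literal by "$o_1\in R$" and each negative literal by "$o_0\in R$", for the corresponding register. Call the resulting monotone circuit $\mathrm{at}_{t,p,j,e,\sigma}(R)$. It is correct whenever $R$ contains exactly the correct output of each register of the stages before $t$. Define

$$\mathrm{full}_{t,p,j}(U,R):=\bigwedge_{e\in[s]}\ \bigvee_{\sigma}\ \bigl(\mathrm{at}_{t,p,j,e,\sigma}(R)\wedge(o_1^\sigma\in U)\bigr).$$

The game is given by the following, for all values of the indices.

1. Slot $\sigma$ reads bit $(p,j,e)$ of stage $t$ under the condition $\mathrm{at}_{t,p,j,e,\sigma}\wedge\mathrm{full}_{t,p,j}$.
2. Register $i$ of stage $t$ reads bit $i$ of sheet $(j_1,j_2)$ of stage $t$ under the condition $\mathrm{full}_{t,1,j_1}\wedge\mathrm{full}_{t,2,j_2}$.
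3. The circuit of one further wire $v_0$ is the conjunction of "$o_1\in U$" over the $s$ flag registers.

The first rule is deliberately circular: a block is read under the assumption that it is full. A full block confirms this assumption. In any other block, the hole refutes it and disables the instructions of the entire block. Retiring the slot at the hole keeps them disabled, so the other slots of the block can be used again.

**Lemma 8 (simulation).** If $z$ satisfies the promise, then $v_0\in L$ iff $\Psi_s(z)=1$.

*Proof.* Let $L_t$ be the union of the following results: those of the slots in the two full blocks of stage $t$, reading their bits according to $\Lambda_t$, and those of the registers of stage $t$, reading the addressed sheet. Let $L^*$ be the union of all $L_t$, together with $v_0$ if $\Psi_s(z)=1$. We show that $L=L^*$.

($\supseteq$) Suppose inductively that $R:=L_1\cup\dots\cup L_{t-1}\subseteq L$. The circuits $\mathrm{at}$ of stage $t$ are correct at $R$. The set $L_t$ contains the wire $o_1$ of every slot in the two full blocks, so their circuits $\mathrm{full}$ hold at $(L_t,R)$. By (R1), $L_t\subseteq\varphi(L_t,R)$, and hence $L_t\subseteq\nu U.\,\varphi(U,L)=L$. If all flags are 1, then also $v_0\in\varphi(L,L)=L$.

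($\subseteq$) It suffices to show that every $U\subseteq\varphi(U,L^*)$ is contained in $L^*$. All circuits $\mathrm{at}$ are correct at $L^*$.

We prove by induction on $t$ that $\mathrm{full}_{t,p,j}(U,L^*)$ is false for every block that is not full. Let $\sigma$ be the slot at the hole of such a block. It is retired after stage $t$, so its conditions from later stages are false. In each earlier stage that used $\sigma$, its block was not full, since otherwise $\sigma$ would have been retired. These conditions are false by induction. The only condition of $\sigma$ that can hold is therefore the one for reading the hole, which is a zero. By (R2), $o_1^\sigma\notin U$. This completes the induction.

Consequently, the only conditions that can hold are those of the instructions defining the sets $L_t$. Each reader has at most one such instruction, because the slots of full blocks are retired. By (R2), $U\setminus\{v_0\}\subseteq L^*$. Finally, if $v_0\in U$, then the wire $o_1$ of every flag register lies in $L^*$, so $\Psi_s(z)=1$. ∎

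*Proof of Thm. 4.* There are $O(s^2\log s)$ readers with $O(\log s)$ wires each, so the width is $O(s^2\log^2s)$. Each party builds its polynomial-size component from its own input. Given $k$, choose $s=\Theta(\sqrt k/\log k)$ and pad with unused wires. By Lem. 8, a protocol for the game solves the lifted problem. It therefore needs $\Omega(s^3\log s)=\Omega(k^{3/2}/\log^2k)$ bits. ∎

Together, Thms. 1 and 4 limit the reuse of compositional MDP algorithms for games.

**Corollary 2.** Suppose that split games of width $k$ are translated into split MDPs of width $k'$, by transforming the two components separately and preserving the answer. Then $k'=\Omega(k^{3/2}/\log^8k)$, however large the new components are.

*Proof.* Apply the protocol of Thm. 1 to the translation, and stop it after three times its bound on the expected cost. This is a bounded-error protocol for the game with $O(k'\log^6k')$ bits. Now apply Thm. 4. ∎

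## 6 Related Work

*Compositional Probabilistic Model Checking.* String diagrams of MDPs were introduced in [22] and combined with Pareto curves in [23]. Our starting point is [21], whose maximum effects underlie Sect. 3.1. These works design particular summaries and algorithms. Our lower bounds apply to every representation of the exchanged information.

*Algorithms for Büchi Objectives.* On explicit graphs with $n$ vertices and $m$ edges, Büchi games can be solved in time $O(n^2)$ [10], and almost-sure Büchi objectives in MDPs in expected time $\tilde O(m)$ [8]. The latter result uses the decremental SCC algorithm of [5]. Lem. 3 adapts that algorithm's hierarchy to obtain a cost near-linear in the number of vertices.

In the symbolic model, almost-sure reachability in MDPs takes $\tilde O(n^{3/2})$ operations on vertex sets [9], and communication complexity has been used to prove linear lower bounds [7]. Conditional separations between graphs and MDPs appear in [6]. Parys [20] shows that evaluating an alternating fixpoint of depth two over $k$ elements needs $\Omega(k^2/\log k)$ black-box queries. The protocol of Thm. 3 sends fewer bits than this, because each party can inspect its own part of the operator.

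*Communication Complexity.* The halving step in Sect. 4 comes from Aho, Ullman and Yannakakis [2]. Treating small and large traps separately is familiar from [10, 17]. Lems. 5 and 6 let a single halving process run through the entire refinement. The function $\Psi_s$ follows the pattern of known separations between query complexity and unambiguous certificates [1, 3, 15]. The step specific to games is its evaluation on $\tilde O(s^2)$ wires in Sect. 5.3.

## 7 Conclusion

We have determined, up to logarithmic factors, how many bits two components must exchange to verify an almost-sure Büchi objective across $k$ wires. With randomization, the answer is $k$ for MDPs. For turn-based games it is $k^{3/2}$, with or without randomization. We do not know whether the MDP protocol can be made deterministic, or whether the game protocol can be made to run in polynomial time. Tight bounds for games with three or more priorities, for many components, and for quantitative objectives are further directions.

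## References

1. S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
2. A. V. Aho, J. D. Ullman, M. Yannakakis. On notions of information transfer in VLSI circuits. STOC 1983.
3. A. Ambainis, M. Kokainis, R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC 2016.
4. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
5. A. Bernstein, M. Probst, C. Wulff-Nilsen. Decremental strongly-connected components and single-source reachability in near-linear time. STOC 2019.
6. K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer. Model and objective separation with conditional lower bounds: disjunction is harder than conjunction. LICS 2016.
7. K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer. Lower bounds for symbolic computation on graphs: strongly connected components, liveness, safety, and diameter. SODA 2018.
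8. K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Near-linear time algorithms for Streett objectives in graphs and MDPs. CONCUR 2019.
9. K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Symbolic time and space tradeoffs for probabilistic verification. LICS 2021.
10. K. Chatterjee, M. Henzinger. Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition. J. ACM 61(3), 2014.
11. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.
12. L. de Alfaro, T. A. Henzinger. Concurrent omega-regular games. LICS 2000.
13. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
14. S. Even, Y. Shiloach. An on-line edge-deletion problem. J. ACM 28(1), 1981.
15. M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS 2015.
16. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017. arXiv:1703.07666.
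17. M. Jurdziński, M. Paterson, U. Zwick. A deterministic subexponential algorithm for solving parity games. SIAM J. Comput. 38(4), 2008.
18. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5(4), 1992.
19. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22(1), 1993.
20. P. Parys. Some results on complexity of μ-calculus evaluation in the black-box model. RAIRO Theor. Inform. Appl. 47(1), 2013.
21. M. van der Vegt, K. Watanabe, I. Hasuo, S. Junges. Compositional verification of almost-sure Büchi objectives in MDPs. arXiv:2508.13087, 2025.
22. K. Watanabe, C. Eberhart, K. Asada, I. Hasuo. Compositional probabilistic model checking with string diagrams of MDPs. CAV 2023.
23. K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. TACAS 2024.

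## A Omitted Contents in Sect. 2

*Proof of Lem. 2.*

(1) Monotonicity follows from that of $F$. Whether a vertex belongs to $F(\cdot,\cdot)$ depends only on its successors, which are wires or hidden vertices of the same owner. For fixed $X$ and $Y$, the fixpoints over $H$ therefore split into two independent fixpoints, one per party. Each is computed by Kleene iteration.

(2) Let $Z:=W\cap H$. By Lem. 1, $W=\mu X.\,(W\cap F(X,W))$. Since $W\cap K\subseteq Y$, induction on the stages of this fixpoint gives
$$Z\subseteq\mu Z'.\,\bigl(Z\cap F(Y\cup Z',Y\cup Z)\bigr).$$
Thus $Z$ is contained in the greatest fixpoint that defines $\widehat Y$, and $W\subseteq\widehat Y$.

Let $U$ be a trap and $X:=Y\setminus U$. Then $\widehat Y\cap F(X^Y,\widehat Y)\subseteq X^Y$. For hidden vertices this follows from the definition of $X^Y$, and for wires it is the definition of a trap. Hence $W\cap F(X^Y,W)\subseteq X^Y$, which implies $W\subseteq X^Y$. So $U\cap W=\emptyset$.

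(3) Let $S:=\mu X'.\,(\widehat Y\cap F(X',\widehat Y))$ and $X:=S\cap K$. The set $S\cap H$ is closed under the map that defines $X^Y$, so $X^Y\subseteq S$ and $f(X,Y)\subseteq X$. Thus $Y\setminus X$ is a trap, and the assumption gives $X=Y$.

The fixpoint equation for $\widehat Y$ says that $X^Y=\widehat Y$ when $X=Y$. Hence $S=\widehat Y$, and Lem. 1 gives $\widehat Y\subseteq W$. The other inclusion is (2). ∎

## B Omitted Contents in Sect. 3

### B.1 Distance Tables

*Proof of Lem. 4.* We treat distances to $r$; distances from $r$ are symmetric.

A *cell* is a nonempty intersection of $Q$ with a class of $\preceq_t$. All vertices of a cell $A$ have the same distance $d(A)$ to $r$. Cells only split over time, so fewer than $2|Q|$ different cells occur.

Each cell has a public label $\ell(A)\le D+1$. Labels start at 0 and are inherited when a cell splits. A party *supports* $A$ if it has an edge from $A$ to another cell $A'$ whose length plus $\ell(A')$ is at most $\ell(A)$. Whenever $r\notin A$, $\ell(A)\le D$, and neither party supports $A$, we increase $\ell(A)$ by one.

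This preserves the invariant $\ell\le d$. Indeed, if $r\notin A$ and $d(A)\le\ell(A)$, then the edge by which a shortest path leaves $A$ is a real edge and supports $A$. The invariant also survives the passage of time, since distances do not decrease.

Suppose that no label can be increased, and let $\ell(A)\le D$. Follow supporting edges from $A$. Each step lowers the label, or keeps it and moves strictly forward in $\preceq_t$. The walk therefore ends in the cell of $r$, and its length is at most $\ell(A)$. Hence $\ell(A)=\min\{d(A),D+1\}$ for every cell.

For a fixed cell and label, a party that has lost support never regains it: edges only disappear, and lengths and the other labels only grow. Support is therefore presumed for each new pair of a cell and a label, until the party announces otherwise. This takes at most two announcements per pair, so $O(|Q|D)$ in total. ∎

### B.2 Decremental SCCs

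*Proof of Lem. 3.* We may assume that $n$ is large. Level 0 is a fixed linear order. Above it we run $J:=\lceil4\log n\rceil$ levels with independent coins, each taking the output of the previous level as input. At each time, we process the levels from the bottom up. We abort if a party then has a backward edge at level $J$. Otherwise we output the classes of level $J$.

*Correctness.* Suppose that the input of a level is a history. When the level finishes time $t$, let $u,v$ lie in one core. Neither is light, so some center $r$ has finite distances $d_t^Q(u,r)$ and $d_t^Q(r,v)$. Thus $u$ reaches $v$ in $G_t$. Splitting a core preserves all strict comparisons, so the output is a history. Hence every output of the protocol is the SCC partition.

*Cost.* The successive universes containing a vertex shrink by a factor of at least $10/7$. Each vertex is therefore in at most $h$ universes per level. The universes of a level have total size at most $nh$, and there are at most $nh$ groups.

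By Lem. 4, the tables of a level need $O(nhqD)$ announcements of $O(\log n)$ bits each, which is $O(n\log^5n)$ bits. The parties alternate in sending their pending announcements. Detecting that none is pending costs $O(1)$ additional bits per announcement, time step and new group.

A ball $S$ with $\rho\le D$ is found by announcing its vertices in order of distance, with $O(|S|\log n+D)$ bits. This is dominated by the cost of the tables. All $J$ levels together cost $O(n\log^6n)$ bits, and all local computation is polynomial.

*Aborts within a level.* A level does not influence the levels below it. We can therefore condition on their entire run, which fixes the input history. If a lower level aborts, this history simply ends there.

When a group is created, its universe $Q$ is fixed before its centers are drawn. So are the at most $2n(n+1)$ sets
$$\{u\in Q\mid d_t^Q(v,u)\le D\}\quad\text{and}\quad\{u\in Q\mid d_t^Q(u,v)\le D\}.$$
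By Hoeffding's inequality, such a set of size greater than $0.7|Q|$ contains at most $0.6q$ centers with probability at most $e^{-q/50}$. If this happens for none of the sets, then every ball of radius at most $D$ carved around a light vertex has size at most $0.7|Q|$, because $d_t^Z\ge d_t^Q$.

Each radius exceeds $D$ with probability at most $e^{-pD}$. For large $C$, a union bound over all levels, groups and radii shows that some level aborts with probability at most $1/4$.

*Backward edges.* Call an edge $e=(u,w)$ *bad* at a level if, at some time, it is present and backward in the output of that level. If $e$ is bad at level $i+1$, then it was *cut* while it was present and both endpoints were in one core. This means that an out-ball contained $u$ but not $w$, or that an in-ball contained $w$ but not $u$. An edge of length 0 cannot be cut, so $e$ is also bad at level $i$.

Condition again on the lower levels. Consider the moment before the radius of an out-ball around $v$ is drawn, with $e$ present and inside the core $Z$. Let $j:=d_t^Z(v,u)$, which we may assume finite. Since $e$ has length at most 1, a cut requires $\rho=j$. We have
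$$\Pr[\rho=j]=p\Pr[\rho\ge j]=p\Pr[u\in S].$$
For an in-ball, the same holds with $w$ in place of $u$. Each endpoint lies in at most $h$ balls of the level, including a ball that causes an abort. Summing over all draws, $e$ is cut with probability at most $2ph=1/2$.

It follows that $e$ is bad at level $J$ with probability at most $2^{-J}\le n^{-4}$. There are at most $n^2$ edges, so the total abort probability is at most $1/4+n^{-2}\le1/2$. ∎

### B.3 The Number of Messages

*Proof of Thm. 2.* A *winning sink* is a Büchi vertex with a self-loop, and a *losing sink* is a non-Büchi vertex with a self-loop.

(1) Set disjointness on $[k-1]$ needs $\Omega(k)$ bits [18]. Let Alice own the player-1 wire $v_0$, and let Bob own one wire per element. Alice connects $v_0$ to a losing sink and to the wires in her set. Bob connects the wires in his set to a winning sink, and the other wires to a losing sink. Then $v_0\in W$ iff the sets intersect.

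(2) *Upper bound.* A message contains the current set $Y$ and the sender's edges of $G_{Y'}$, for every $Y'\subseteq Y$ with $|Y\setminus Y'|\le k/r$. This takes $k^{O(k/r)}$ bits. The receiver continues the iteration from the proof of Thm. 1 alone, until it stabilizes or more than $k/r$ wires have been removed. In the second case, the receiver sends the next message. This case occurs fewer than $r$ times.

*Lower bound.* In pointer chasing, Alice and Bob hold maps $g_A,g_B$ on $\{0,1\}^b$. Starting from $u_0=0^b$, they apply $g_A$ and $g_B$ alternately to obtain $u_1,\dots,u_\ell$, and must output the parity of $u_\ell$. With $N:=2^b$, every bounded-error protocol with $\ell$ messages in which Bob starts needs $\Omega(N/\ell^2-\ell\log N)$ bits [19].

Use wires $(i,j,\beta)$ for $i\in[\ell]$, $j\in[b]$ and $\beta\in\{0,1\}$. Layer $i$ belongs to the party whose map $g$ produces $u_i$. Alice connects $(1,j,\beta)$ to a winning sink if $u_1[j]=\beta$, and to a losing sink otherwise.

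At a wire $(i,j,\beta)$ with $i>1$, player 1 either enters a losing sink or chooses a string $u$ with $g(u)[j]=\beta$. A probabilistic vertex then moves to $(i-1,j',u[j'])$ for a random $j'$. By induction, $(i,j,\beta)$ is winning iff $u_i[j]=\beta$. At $v_0$, player 1 chooses a string of odd parity, which is checked against layer $\ell$ in the same way.

Take $\ell:=r+2$ and $b:=\lfloor(k-1)/(2\ell)\rfloor$, so that the width is at most $k$. An $r$-message protocol for this MDP gives an $\ell$-message protocol for pointer chasing in which Bob starts and both parties learn the answer. For sufficiently small $c$ we have $N\ge k^8$. The bound of [19] is then $\Omega(\sqrt N)=2^{\Omega(k/r)}$, and the components have size $Nk^{O(1)}=2^{O(k/r)}$. ∎

## C Omitted Contents in Sect. 5

*Proof of Lem. 7.* Choose the stages independently, with uniformly random full blocks and holes, and with all flags equal to 1. Fix a stage $t$. Flipping its flag preserves the promise and changes the answer. On every input of our distribution, the algorithm therefore queries this flag with probability at least $1/3$.

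Let $m:=\lfloor s^2/30\rfloor$. We show that the flag is among the first $m$ queries to stage $t$ with probability at most $1/6$. Fix the coins of the algorithm and all other stages, and assume that no bit is queried twice.

Generate stage $t$ in two steps. First form a string $w$ in which all $2s$ blocks have a uniformly random hole and all sheets are zero. Then choose $j_1,j_2$ uniformly, fill the holes of these two blocks, and write sheet $(j_1,j_2)$. Consider the run of the decision tree with $w$ in place of stage $t$, up to its first $m$ queries to that stage. This run is independent of $(j_1,j_2)$.

A query to a block that has so far received at most $s/2$ queries finds its hole with probability at most $2/s$. At most $2m/s$ blocks receive more than $s/2$ queries. The expected number of holes found is therefore at most $4m/s$.

Hence the run queries one of the two holes to be filled with probability at most $4m/s^2$. It queries sheet $(j_1,j_2)$ with probability at most $m/s^2$. If neither event occurs, the run on the actual input makes the same first $m$ queries to stage $t$, and none of them is the flag. This proves the bound $5m/s^2\le1/6$.

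Thus the algorithm makes more than $m$ queries to stage $t$ with probability at least $1/6$. Summing over the stages, its expected number of queries is at least $sm/6=\Omega(s^3)$. ∎
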